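# Contact of membranes with different tensions: $C^{1,\alpha}$ regularity, and failure of $C^{1,1}$ for three membranes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contact problem for $N$ ordered membranes is studied when each membrane has its own second order operator. For autonomous, uniformly elliptic operators in divergence form and bounded loads, we prove interior $C^{1,\alpha}$ regularity for every $N$ and in every dimension $n\ge2$. We then show that the $C^{1,1}$ and $W^{2,p}$ theory of identical membranes does not carry over. For a nonempty open set of constant tension tensors, three unloaded membranes in the plane have an equilibrium that is homogeneous of a degree slightly below two. Its contact pressures are unbounded and lie outside $L^p$ for large $p$. For an open set of diagonal tensors and suitable constant loads, the second derivatives blow up logarithmically. In the unloaded examples, the Moreau–Yosida regularization loses its first order uniform convergence.

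**Keywords:** Unilateral contact; Anisotropic membranes; Variational inequality; Regularity; Contact pressure

## 1 Introduction

Elastic membranes stretched one above another exchange forces on contact zones that are not known beforehand. The regularity of these forces matters both for the mechanics and for computation. Zhang, Yan and Ran [12] treat two isotropic membranes by semismooth Newton and path-following methods, using the regularization of [7]. Their analysis takes the contact pressure in $L^2$ and applies the maximum principle to the gap. This is possible because both operators are multiples of the Laplacian. When the tensions are anisotropic and not proportional, the gap no longer satisfies a second order equation of its own.

For a common operator the regularity theory is well developed. Chipot and Vergara-Caffarelli [5] obtained $W^{2,p}$ estimates for $N$ membranes and all finite $p$. Nonlinear operators were treated in [1, 11]. Savin and Yu [8] proved the optimal $C^{1,1}$ regularity for the Laplacian, for every $N$ and in every dimension.

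Different operators were considered by Caffarelli, De Silva and Savin [2]. They proved Hölder continuity for a large class of possibly nonlocal operators, and $C^{1,\gamma}$ regularity when the orders differ. For equal orders they singled out the optimal regularity as a difficult problem, already for $\Delta$ and $\partial_{xx}+2\partial_{yy}$. Related problems are studied in [3, 4].

We prove two complementary results for different operators of second order. The first is that the gradients are Hölder continuous in the interior, for autonomous uniformly elliptic operators and bounded loads. In dimension three and higher we know of no earlier result of this kind, even for two linear operators.

The second is that, from three membranes on, the Hölder exponent cannot in general be taken close to one. Thus the conclusions of [5] and [8] both fail. They fail in the plane, with constant coefficients, without loads, and for an open set of coefficients. Our examples need three membranes and do not address second derivatives when $N=2$.

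The examples are perturbations of a solution whose two free boundaries lie on the same line. Savin and Yu [9, 10] showed, for the Laplacian, that tilting these boundaries against each other creates a quadratic defect, which makes the tilt decay logarithmically. We take this configuration from their work. The new point is that anisotropy allows the defect to be balanced exactly by lowering the degree of homogeneity.

Section 2 states the results, and Sect. 3 proves the gradient estimate. Section 4 reduces the construction of singular solutions to six scalar equations, which are solved in Sect. 5. Section 6 returns to the regularized problem.

## 2 Problem setting and main results

Let $\Omega\subset\mathbb R^n$ be open, $n\ge2$. The stress of the $i$th membrane is a map $S_i:\mathbb R^n\to\mathbb R^n$ satisfying
$$
(S_i(p)-S_i(q))\cdot(p-q)\ge\Lambda^{-1}|p-q|^2,\qquad |S_i(p)-S_i(q)|\le\Lambda|p-q|. \tag{2.1}
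$$
The main example is $S_i(p)=A_ip$, where the *tension tensor* $A_i$ is symmetric and positive definite. In that case we write $L_i=\operatorname{div}(A_i\nabla\,\cdot\,)$. The loads $f_i$ are bounded, and $K:=\max_i\|f_i\|_{L^\infty}$.

We call $u=(u_1,\dots,u_N)\in H^1_{\rm loc}(\Omega)^N$ *ordered* if $u_1\ge\dots\ge u_N$. An ordered $u$ is a *solution* if
$$
\sum_{i=1}^N\int_\Omega S_i(\nabla u_i)\cdot\nabla(v_i-u_i)\ \ge\ \sum_{i=1}^N\int_\Omega f_i(v_i-u_i) \tag{2.2}
$$
for every ordered $v$ such that $v-u$ has compact support. For $S_i(p)=A_ip$, a solution is the unique minimizer of the elastic energy among ordered functions with its own boundary values, on every ball compactly contained in $\Omega$.

For continuous $u\in H^2_{\rm loc}$, problem (2.2) is equivalent to
$$
\begin{aligned}
&-\operatorname{div}S_i(\nabla u_i)=f_i+\lambda_i-\lambda_{i-1},\qquad \lambda_0=\lambda_N=0,\\
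&u_j-u_{j+1}\ge0,\qquad\lambda_j\ge0,\qquad\lambda_j(u_j-u_{j+1})=0\qquad(1\le j<N).
\end{aligned}\tag{2.3}
$$
One implication follows by moving the first $j$ membranes together, and the other by summation by parts. The functions $\lambda_j$ are the contact pressures. The problem of [12] is the case $n=N=2$ with both $A_i$ multiples of the identity.

**Theorem 2.1** *Assume (2.1). There are $\alpha\in(0,1)$ and $C$, depending only on $n,N,\Lambda$, such that every solution in $B_1$ belongs to $H^2_{\rm loc}\cap C^{1,\alpha}_{\rm loc}$ and*
$$
\|\nabla u\|_{C^{\alpha}(B_{1/2})}\le C\big(\|\nabla u\|_{L^2(B_1)}+K\big).
$$

**Theorem 2.2** *Let $n=2$, $N=3$ and $f_i=0$. There is a nonempty open set of triples $(A_1,A_2,A_3)$ of symmetric positive definite matrices with the following property. For some $\kappa\in(1,2)$ there is a solution in $\mathbb R^2$, positively homogeneous of degree $\kappa$, whose two contact sets are sectors, and*
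$$
c|X|^{\kappa-2}\le\lambda_j(X)\le C|X|^{\kappa-2}\quad\text{a.e. on }\{u_j=u_{j+1}\},\qquad j=1,2,
$$
*with $c>0$. Near the origin, no $u_i$ is of class $C^{1,\beta}$ for $\beta>\kappa-1$, and neither $\lambda_j$ belongs to $L^p$ for $p\ge2/(2-\kappa)$.*

Examples for all $n\ge2$ and $N\ge3$ follow. One adds variables on which the solution does not depend, and replaces the third membrane by $N-2$ coinciding ones with tensor $A_3/(N-2)$. The degree $\kappa$ given by the proof is close to two. We do not determine the best exponent in Theorem 2.1.

Common principal axes do not restore $C^{1,1}$ regularity.

**Theorem 2.3** *Let $n=2$, $N=3$ and $L_i=\mu_i\partial_{xx}+\nu_i\partial_{yy}$. For every $(\mu,\nu)$ in a nonempty open subset of $(0,\infty)^6$ there are constant loads, a number $c\ne0$ and a solution in $\mathbb R^2$ such that*
$$
u_i(rx,ry)=r^2u_i(x,y)+c\,xy\,r^2\log r\qquad(r>0,\ i=1,2,3).
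$$
*In particular, no $u_i$ is of class $C^{1,1}$ near the origin.*

## 3 Hölder continuity of the gradients

Constants in this section depend only on $n,N,\Lambda$. We first show that the derivatives of all the membranes satisfy one joint energy inequality.

**Lemma 3.1** *Every solution belongs to $H^2_{\rm loc}$. If $e$ is a unit vector, $v_i=\partial_eu_i$, $k\in\mathbb R$, and $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$, then*
$$
\sum_i\int\eta^2|\nabla(v_i-k)^+|^2\le C\sum_i\Big(\int|\nabla\eta|^2\big((v_i-k)^+\big)^2+K^2\int_{\{v_i>k\}}\eta^2\Big). \tag{3.1}
$$

*Proof* For small $h>0$, the function $\tilde u=u(\cdot+he)-kh$ is a solution near the support of $\eta$, with loads $\tilde f=f(\cdot+he)$. Put $z_i=(\tilde u_i-u_i)^+/h$. Both
$$
u+h\eta^2z=(1-\eta^2)u+\eta^2\max(u,\tilde u),\qquad \tilde u-h\eta^2z=(1-\eta^2)\tilde u+\eta^2\min(u,\tilde u)
$$
are ordered. Using them in (2.2) for $u$ and $\tilde u$ and adding, we get
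$$
\sum_i\int\frac{S_i(\nabla\tilde u_i)-S_i(\nabla u_i)}{h}\cdot\nabla(\eta^2z_i)\le\sum_i\int\frac{\tilde f_i-f_i}{h}\,\eta^2z_i\le K\sum_i\int|\nabla(\eta^2z_i)|.
$$
By (2.1) and Young's inequality, (3.1) holds with difference quotients in place of $v_i$. Taking $k=0$ and the directions $\pm e$ gives $u\in H^2_{\rm loc}$.

Letting $h\to0$ gives (3.1) with $\{v_i\ge k\}$ in the last term. Applying this at levels decreasing to $k$ gives (3.1) itself. □

By (3.1), the single function $V=\max_iv_i$ satisfies an inequality of the same form, with $C$ replaced by $NC$. De Giorgi's local bound for functions satisfying such an inequality [6, Chap. 7] states that
$$
\sup_{B_{r/2}}V\le k+C\Big(r^{-n}\int_{B_r}\big((V-k)^+\big)^2\Big)^{1/2}+CKr \tag{3.2}
$$
for every $k$ and every ball $B_r\Subset\Omega$. In particular, solutions are locally Lipschitz.

Define the joint oscillation
$$
\omega(r)=\sum_{l=1}^n\Big(\max_i\sup_{B_r}\partial_lu_i-\min_i\inf_{B_r}\partial_lu_i\Big).
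$$
It need not decay, since separated membranes may have different slopes. The next lemma shows that separation is the only obstruction.

**Lemma 3.2** *There is $\rho\in(0,1/4]$ such that every Lipschitz solution in $B_r$ with $Kr\le\rho\,\omega(r)$ satisfies one of the following:*

1. *$\omega(\rho r)\le(1-\rho)\,\omega(r)$;*
2. *$u_j>u_{j+1}$ throughout $B_{\rho r}$ for some $j$.*

*Proof* Suppose that $u^m$ is a counterexample for $\rho=1/m$. Rescaling and subtracting a common affine function preserve (2.1). We may therefore assume that
$$
r=1,\qquad\omega(1)=1,\qquad K\le1/m,\qquad|\partial_lu_i^m|\le1,\qquad u_1^m(0)=0.
$$
Every gap vanishes somewhere in $B_{1/m}$. By Lemma 3.1, a subsequence converges uniformly, strongly in $H^1_{\rm loc}$ and weakly in $H^2_{\rm loc}$. Its limit $u$ is ordered, and $u_i(0)=0$ for all $i$.

Passing to a further subsequence, fix $l$ whose contribution to $\omega(1)$ is at least $1/n$. Let the corresponding joint infimum and supremum converge to $k_-<k_+$. Since $\omega(1/m)>1-1/m$, the joint infimum and supremum over $B_{1/m}$ have the same limits.

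Put $v_i=\partial_lu_i\in[k_-,k_+]$ and $V=\max_iv_i$. Applying (3.2) to $u^m$ and passing to the limit gives, for $k<k_+$,
$$
k_+-k\le C\|(V-k)^+\|_{L^2(B_{1/2})}\le C(k_+-k)\,|\{V>k\}\cap B_{1/2}|^{1/2}.
$$
Hence some $v_i$ equals $k_+$ on a subset of $B_{1/2}$ of positive measure.

By the limit of (3.1), the functions $(v_i-k)^+/(k_+-k)$ are bounded in $H^1(B_{1/2})$. As $k\uparrow k_+$ they converge to the characteristic function of $\{v_i=k_+\}$. A characteristic function in $H^1$ of a ball is constant, so $v_i\equiv k_+$ in $B_{1/2}$. In the same way, $v_j\equiv k_-$ for some $j$.

Thus $u_i-u_j$ vanishes at the origin and has a nonzero constant derivative in the direction $x_l$. It changes sign, which contradicts the ordering. □

*Proof of Theorem 2.1* If $u_j>u_{j+1}$ in a ball, then $(u_1,\dots,u_j)$ and $(u_{j+1},\dots,u_N)$ are separately solutions there. Indeed, a competitor $v$ for either family can be replaced by the ordered function $v^M=\min(\max(v,u-M),u+M)$. For small $t>0$, the function $u+t(v^M-u)$ does not meet the other family. We apply (2.2) and let $M\to\infty$.

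We prove by induction on $N$ that Lipschitz solutions in $B_r$ satisfy
$$
\operatorname*{osc}_{B_s}\nabla u_i\le C(s/r)^\alpha\big(\omega(r)+Kr\big),\qquad0<s\le r. \tag{3.3}
$$
Put $E(r)=\omega(r)+Kr/\rho$. If $Kr>\rho\,\omega(r)$, then $E(\rho r)\le\frac58E(r)$. Together with Lemma 3.2, this shows that either $E(\rho r)\le(1-\rho)E(r)$ or the system splits in $B_{\rho r}$.

Choose $\alpha>0$ with $\rho^\alpha\ge1-\rho$, and no larger than the exponents already found for fewer membranes. Let $k$ be the first index for which the system splits in $B_{\rho^{k+1}r}$. We set $k=\infty$ if there is none, as is always the case for $N=1$. Then
$$
E(\rho^jr)\le\rho^{j\alpha}E(r)\qquad(j\le k).
$$
This gives (3.3) for $s\ge\rho^{k+1}r$. For smaller $s$, apply the induction hypothesis to the two families in $B_{\rho^{k+1}r}$.

Finally, use (3.3) with $r=1/8$ at every center in $B_{1/2}$, and bound $\omega(r)$ by (3.2). □

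## 4 Reformulation as a finite system

From now on $n=2$, $N=3$, $X=(x,y)$ and $Q=y^2-x^2$. For real parameters with $|b_i|<a_i$ and small $\sigma$, set
$$
A_i=\begin{pmatrix}a_i&b_i\\ b_i&c_i\end{pmatrix},\qquad c_i=a_i(1+\sigma e_i),\qquad f_i=2a_ie_i,\qquad\kappa=2-\frac{\sigma\theta}{\pi}. \tag{4.1}
$$
Then $L_iQ=\sigma f_i$. We work near the values
$$
a^0=(1,1,1),\qquad e^0=(-1,0,1),\qquad b^0=\frac{(4,-5,4)}{\sqrt{28}}. \tag{4.2}
$$

A *block* $G$ is one of the index sets $1,2,3,12,23$ and $T=123$. The quantities $a_G,b_G,c_G,f_G,L_G$ are sums over $i\in G$. We also put
$$
e_G=\frac{f_G}{2a_G},\qquad d_G=\sqrt{a_Gc_G-b_G^2},\qquad\tau_G=\frac{b_G}{d_G},\qquad\zeta_G=\frac{-b_G+\mathrm i\,d_G}{a_G}.
$$

A function $U$ homogeneous of degree $\kappa$ has an *upper profile* $U(s,1)$ and a *lower profile* $U(-s,-1)$. For either profile $p$, the equation $L_GU=0$ reads
$$
(a_G-2b_Gs+c_Gs^2)p''+2(\kappa-1)(b_G-c_Gs)p'+\kappa(\kappa-1)c_Gp=0. \tag{4.3}
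$$
Its solutions are $p(s)=\operatorname{Re}\big(C(1+\zeta_Gs)^\kappa\big)$, where
$$
C=p(0)-\frac{\mathrm i}{d_G}\Big(\frac{a_G}{\kappa}p'(0)+b_Gp(0)\Big). \tag{4.4}
$$
The function with upper profile $p$ is $\operatorname{Re}\big(C(y+\zeta_Gx)^\kappa\big)$. Continuing it through $\{x>0\}$ gives the lower profile with coefficient $\exp(-\mathrm i\sigma\theta)C$. Continuing it through $\{x<0\}$ gives the coefficient $\exp(\mathrm i\sigma\theta)C$.

Let $p_T$ solve (4.3) for $G=T$ with $p_T(0)=1$ and $p_T'(0)=0$. Let $q_T$ be its continuation through $\{x<0\}$. Given four slopes $s_1,\dots,s_4$, define further profiles by the table below. Each new profile solves (4.3) for its own block and has the value and derivative of the old one at the stated slope.

| Slope | Half-plane | Old profile | New profiles |
|---|---|---|---|
| $s_1$ | upper | $p_T$ | $p_{12},\ p_3$ |
| $s_2$ | upper | $p_{12}$ | $p_1,\ p_2$ |
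| $s_3$ | lower | $q_T$ | $q_1,\ q_{23}$ |
| $s_4$ | lower | $q_{23}$ | $q_2,\ q_3$ |

Let $\tilde p_i$ be the continuation of $p_i$ through $\{x>0\}$. Let $U_G$ be the homogeneous function given by $p_G$, or by $q_{23}$ when $G=23$. Define
$$
R_i=\frac{\tilde p_i-q_i}{\sigma},\qquad V_G=\frac{U_G-Q}{\sigma}.
$$
At $\sigma=0$ every profile equals $1-s^2$. Hence $R_i$ and $V_G$ are analytic in all parameters, including at $\sigma=0$.

Suppose that $s_1<s_2$ and $s_4<s_3$. The four rays $x=s_jy$, in the half-planes listed, bound four sectors. In clockwise order, starting with the sector that contains the negative $x$-axis, we set
$$
v=(V_T,V_T,V_T),\qquad(V_{12},V_{12},V_3),\qquad(V_1,V_2,V_3),\qquad(V_1,V_{23},V_{23}).
$$

**Proposition 4.1** *Let $(a,e,b)$ be close to (4.2), and let $\sigma,\theta,s_j$ be small, with $s_1<s_2$ and $s_4<s_3$. If*
$$
R_i(0)=R_i'(0)=0,\qquad i=1,2,3, \tag{4.5}
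$$
*then $v$ is a solution for the tensors and loads (4.1). Its contact sets are the ones prescribed above. On the unit circle, each pressure lies between two positive constants on its contact set.*

*Proof* The function $R_i$ solves (4.3), by continuity also when $\sigma=0$. So (4.5) gives $R_i\equiv0$, and $v$ is $C^1$ across all four rays.

For $\sigma\ne0$ the functions $Q+\sigma v_i$ are homogeneous of degree $\kappa$. For $\sigma=0$, differentiating the homogeneity of $U_G$ in $\sigma$ gives
$$
v_i(rX)=r^2v_i(X)-\frac\theta\pi\,Q(X)\,r^2\log r. \tag{4.6}
$$
In both cases $v\in C^1\cap H^2_{\rm loc}(\mathbb R^2)$.

On each piece $L_GV_G+f_G=0$. Thus the differential equations in (2.3) hold with
$$
\lambda_1=-L_1v_1-f_1,\qquad\lambda_2=L_3v_3+f_3,
$$
and each $\lambda_j$ vanishes outside its prescribed contact set. The gaps and the pressures are homogeneous, so it remains to check their signs on one curve around the origin.

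When $\theta=s_j=0$ we have $V_G=-e_Gx^2$. Hence $V_G$ is $C^2$-close to $-e_Gx^2$ on the part of its sector where $1/2\le|X|\le2$. In particular, $L_iV_G+f_i$ is close to $2a_i(e_i-e_G)$. Since $e_{12},e_T>e_1$ and $e_{23},e_T<e_3$, the pressures are positive as claimed.

On the segments $y=\pm1$, $|x|\le1$, each gap is $C^1$ and vanishes to the left of its separating ray. To the right, its second derivative is piecewise close to $2(e_{G'}-e_G)>0$, where $G$ is the upper and $G'$ the lower block. The gap is therefore positive there. On the unit arc in $\{x\ge|y|\}$, the $j$th gap is close to $(e_{j+1}-e_j)x^2>0$. This proves (2.3). □

We now expand (4.5) at $\sigma=0$, with the scaling
$$
(s_1,s_2,s_3,s_4)=\varepsilon(\xi_1,1,\xi_3,0),\qquad\theta=\varepsilon^2/t. \tag{4.7}
$$
Here $\xi_1,\xi_3\in(0,1)$, and $t$ ranges in a compact subset of $(0,\infty)$. The changes of $e_G$ experienced by the three membranes at the four rays are
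$$
\begin{aligned}
m_1&=(e_{12}-e_T,\ e_{12}-e_T,\ e_3-e_T),&m_2&=(e_1-e_{12},\ e_2-e_{12},\ 0),\\
m_3&=(e_1-e_T,\ e_{23}-e_T,\ e_{23}-e_T),&m_4&=(0,\ e_2-e_{23},\ e_3-e_{23}).
\end{aligned}
$$
They satisfy $a\cdot m_j=0$. Put
$$
w_k=\xi_1^km_1+m_2-\xi_3^km_3.
$$
Let $\sum'$ denote summation over $G\in\{1,2,3,T\}$. At $\sigma=0$ define
$$
D={\sum}'d_G,\qquad F_1={\sum}'a_G\tau_G,\qquad F_2={\sum}'b_G\tau_G-D.
$$
For fixed $a$, the function $\Phi(b)=-D=-\sum'\sqrt{a_G^2-b_G^2}$ has a positive definite Hessian, and
$$
\partial_{b_i}\Phi=\tau_i+\tau_T,\qquad F_1=a\cdot\nabla\Phi,\qquad F_2=b\cdot\nabla\Phi+\Phi.
$$
Finally, set $W_G[h]=\frac12a_Gh'(0)+2b_Gh(0)$ and $R=(R_1,R_2,R_3)$.

**Lemma 4.2** *For $\sigma=0$, uniformly in the other parameters,*
$$R'(0)=2\varepsilon w_1+O(\varepsilon^2), \tag{4.8}$$
$$R(0)=-\varepsilon^2(w_2+\nabla\Phi/t)+O(\varepsilon^3), \tag{4.9}$$
$$a\cdot R(0)=-\varepsilon^2F_1/t-2\varepsilon^3\,b\cdot w_3+O(\varepsilon^4), \tag{4.10}$$
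$$\sum_iW_i[R_i]=-\varepsilon^2F_2/t-2\varepsilon^4\,b\cdot w_4+O(\varepsilon^5). \tag{4.11}$$

*Proof* A dot denotes $\partial_\sigma$ at $\sigma=0$. At $\sigma=0$ the coefficient (4.4) is $1-\mathrm i\tau_G$. Continuation through $\{x>0\}$ therefore changes $\dot p(0)$ by $-\theta\tau_G$ and $W_G[\dot p]$ by $\theta(d_G-b_G\tau_G)$. Continuation through $\{x<0\}$ produces the opposite changes.

Let $h_{ij}$ be the new dotted profile minus the old one, for membrane $i$ at slope $s_j$. It is zero if that membrane does not change block. Put $h_i=h_{i1}+h_{i2}-h_{i3}-h_{i4}$. Following the table, we obtain
$$
\begin{gathered}
R_i(0)=h_i(0)-\theta(\tau_i+\tau_T),\qquad R_i'(0)=h_i'(0)+O(\theta),\\
\sum_iW_i[R_i]=\sum_iW_i[h_i]-\theta F_2.
\end{gathered}\tag{4.12}
$$

Write
$$
M_G=(a_G-2b_Gs+a_Gs^2)\partial_s^2+2(b_G-a_Gs)\partial_s+2a_G.
$$
Differentiating (4.3) gives
$$
M_G\dot p=-2a_Ge_G+\frac\theta\pi(3a_G-4b_Gs+a_Gs^2). \tag{4.13}
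$$
On $|s|\le|\varepsilon|$, every dotted profile thus satisfies $\dot p=O(\varepsilon^2)$, $\dot p'=O(\varepsilon)$ and $\dot p''=-2e_G+O(\varepsilon)$. Both $M_G$ and the right side of (4.13) are additive in $G$. Consequently,
$$
h_{ij}(s_j)=h_{ij}'(s_j)=0,\qquad h_{ij}''=-2(m_j)_i+O(\varepsilon),\qquad\sum_iM_ih_{ij}=0. \tag{4.14}
$$
Integrating the second relation and using (4.12) proves (4.8) and (4.9).

Now fix $j$, and put $H=\sum_ia_ih_{ij}$ and $n_j=b\cdot m_j$. The last relation in (4.14) gives
$$
H''=2\sum_ib_i(sh_{ij}''-h_{ij}')+O(\varepsilon^2)=-4n_js_j+O(\varepsilon^2).
$$
Hence
$$
H'=-4n_js_j(s-s_j)+O(\varepsilon^3),\qquad H=-2n_js_j(s-s_j)^2+O(\varepsilon^4).
$$
Evaluating at $s=0$ and using (4.12) proves (4.10).

Finally, consider
$$
Z=\sum_i\Big(\tfrac12(a_i-2b_is+a_is^2)h_{ij}'+(2b_i-a_is)h_{ij}\Big).
$$
By (4.14), $Z(s_j)=0$ and $Z'=sH'-2H$. Therefore
$$
\sum_iW_i[h_{ij}]=Z(0)=\int_{s_j}^0(sH'-2H)\,ds=-2n_js_j^4+O(\varepsilon^5),
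$$
which proves (4.11). □

## 5 Singular solutions

We keep $e_1=-1$ and $e_3=1$, and first solve the system for $\sigma=0$.

**Proposition 5.1** *Near $(a,e_2,\varepsilon)=(a^0,0,0)$ there are analytic functions $\xi_1,\xi_3,b,t$ for which (4.5) holds with $\sigma=0$ and the scaling (4.7). At that point they equal $1/3,\ 2/3,\ b^0,\ 7\sqrt3$. For $\varepsilon\ne0$, the Jacobian of (4.5) with respect to $(\xi_1,\xi_3,b,t)$ is invertible.*

*Proof* Put $\Gamma z=(z_2-z_1,z_3-z_2)$. For $\varepsilon\ne0$, system (4.5) is equivalent to
$$
\frac{\Gamma R'(0)}{2\varepsilon}=0,\qquad-\frac{tR(0)}{\varepsilon^2}=0,\qquad-\frac t{\varepsilon^2}\sum_iW_i[R_i]=0.
$$
By Lemma 4.2, the left sides extend analytically to $\varepsilon=0$, where the equations become
$$
\Gamma w_1=0,\qquad\nabla\Phi+tw_2=0,\qquad F_2=0. \tag{5.1}
$$

For $a=a^0$, put $g_1=1+e_2$ and $g_2=1-e_2$. Then
$$
\Gamma m_1=(0,\ g_2+g_1/2),\qquad\Gamma m_2=(g_1,\ -g_1/2),\qquad\Gamma m_3=(g_1+g_2/2,\ 0).
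$$
The first equation in (5.1) is thus a nonsingular linear system for $\xi_1,\xi_3$, independent of $b$ and $t$. It gives
$$
\xi_1=\frac{g_1}{g_1+2g_2},\qquad\xi_3=\frac{2g_1}{2g_1+g_2},\qquad\Gamma w_2=g_1g_2\Big(\frac1{3+e_2},\ -\frac1{3-e_2}\Big). \tag{5.2}
$$
For $e_2=0$ we get $\xi_1=1/3$, $\xi_3=2/3$ and $w_2=(-1,2,-1)/9$.

At $b=b^0$,
$$
(\tau_1,\tau_2,\tau_3,\tau_T)=\frac{(6,-15,6,1)}{3\sqrt3},\qquad(d_1,d_2,d_3,d_T)=\sqrt{\frac3{28}}\,(2,1,2,9).
$$
Hence $\nabla\Phi=\frac7{3\sqrt3}(1,-2,1)=-7\sqrt3\,w_2$, and
$$
F_2={\sum}'d_G(\tau_G^2-1)=\sqrt{\frac3{28}}\Big(\frac23+\frac{22}3+\frac23-\frac{26}3\Big)=0.
$$
So (5.1) holds at the stated point.

The Jacobian of (5.1) is block triangular. Suppose that $(\hat b,\hat t)$ lies in the kernel of its $(b,t)$ block. Then
$$
\Phi''\hat b=(\hat t/t)\nabla\Phi,\qquad2\nabla\Phi\cdot\hat b+b\cdot\Phi''\hat b=0.
$$
It follows that
$$
\hat t\,\big(2\nabla\Phi\cdot(\Phi'')^{-1}\nabla\Phi+b\cdot\nabla\Phi\big)=0.
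$$
The bracket is positive, because $\Phi''>0$ and $b\cdot\nabla\Phi=D>0$. Thus $\hat t=0$ and $\hat b=0$. The implicit function theorem completes the proof. □

For small $\varepsilon>0$ we have $s_1<s_2$, $s_4<s_3$ and $\theta>0$. Propositions 4.1 and 5.1 therefore give solutions satisfying (4.6). We next show that the tensors obtained in this way fill an open set.

If $u$ is a solution for the tensors $A_i$, then $u(g^{-1}X)$ is a solution for $gA_ig^{\mathsf T}$, for every invertible matrix $g$. When $\sigma=0$, a rotation by $\pi/4$ followed by a stretch of determinant one turns $A_i$ into $\operatorname{diag}(\mu_i,\nu_i)$, where
$$
\mu_i=\ell(a_i+b_i),\qquad\nu_i=\ell^{-1}(a_i-b_i),\qquad\ell>0.
$$
With $b$ from Proposition 5.1, this defines an analytic map $\Psi(a,e_2,\ell,\varepsilon)=(\mu,\nu)\in\mathbb R^6$.

**Proposition 5.2** *The derivative of $\Psi$ at $(a^0,0,1,\varepsilon)$ is invertible for all small $\varepsilon>0$.*

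*Proof* Regard $D,F_1,F_2$ as functions of $(\mu,\nu)$, by substituting $(\mu+\nu)/2$ for $a$ and $(\mu-\nu)/2$ for $b$. Then $d_G=\sqrt{\mu_G\nu_G}$, where $\mu_G,\nu_G$ are block sums.

We first show that the five derivatives in $a,e_2,\ell$ are independent at $(a^0,0,1,0)$. By (5.2), the direction of $w_2$ has a nonzero derivative in $e_2$. Since $\nabla\Phi(b)=-tw_2$, this forces $\partial b/\partial e_2\ne0$. So the four derivatives in $a,e_2$ are independent. They are annihilated by $dF_1$, because $F_1=-t\,a\cdot w_2=0$ when $\varepsilon=0$ and $\ell=1$. On the other hand,
$$
F_1={\sum}'\frac{\mu_G^2-\nu_G^2}{4d_G}
$$
has a positive derivative in $\ell$. Hence there is a linear map $P:\mathbb R^6\to\mathbb R^5$ such that $P\circ\Psi$ has a nonzero Jacobian determinant in these five variables.

For the sixth direction we use
$$
J=\Big({\sum}'\frac{\mu_G^2}{d_G}\Big)\Big({\sum}'\frac{\nu_G^2}{d_G}\Big)-9D^2=4\big(3DF_2+F_2^2-F_1^2\big).
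$$
The two expressions agree because the two sums equal $3D+2F_2\pm2F_1$. The first expression shows that $J\circ\Psi$ does not depend on $\ell$, so we may take $\ell=1$.

Let $N_k=b\cdot w_k$, evaluated at $\varepsilon=0$. Equations (4.10) and (4.11) give
$$
F_1=-2tN_3\varepsilon+O(\varepsilon^2),\qquad F_2=-2tN_4\varepsilon^2+O(\varepsilon^3).
$$
At $\varepsilon=0$, (5.1) gives $D=b\cdot\nabla\Phi=-tN_2$. Therefore, for all nearby $(a,e_2,\ell)$,
$$
J\circ\Psi=8t^2(3N_2N_4-2N_3^2)\,\varepsilon^2+O(\varepsilon^3).
$$
At the point (4.2), with $B=b_2^0-b_1^0\ne0$, we have $N_k=\frac B2\big(1-(1/3)^k-(2/3)^k\big)$. Thus
$$
3N_2N_4-2N_3^2=\frac{B^2}4\Big(\frac{256}{243}-\frac89\Big)=\frac{10B^2}{243}>0.
$$
The derivative of $J\circ\Psi$ in $\varepsilon$ is consequently of exact order $\varepsilon$. By analyticity, its other derivatives are $O(\varepsilon^2)$. The Jacobian determinant of $(P,J)\circ\Psi$ is then a nonzero multiple of $\varepsilon$ plus $O(\varepsilon^2)$, and the claim follows. □

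*Proof of Theorem 2.3* Fix a small $\varepsilon_0>0$. By Proposition 5.2, $\Psi$ maps a neighborhood of $(a^0,0,1,\varepsilon_0)$ onto an open set. For each point of that set, Propositions 4.1 and 5.1 and the change of variables above give a solution with constant loads. This change of variables turns $Q$ into $\pm2xy$. The scaling law follows from (4.6), since $\theta>0$. □

*Proof of Theorem 2.2* Keep $\varepsilon_0$ fixed. By the last assertion of Proposition 5.1, the solution $(\xi_1,\xi_3,b,t)$ of (4.5) extends analytically to all $(a,e_2,\varepsilon,\sigma)$ near $(a^0,0,\varepsilon_0,0)$.

For $\sigma>0$, let $v$ be given by Proposition 4.1 and put
$$
u_i=Q+\sigma v_i.
$$
Since $L_iQ=\sigma f_i$, the function $u$ is a solution with zero loads. Its pressures are $\sigma$ times those of $v$, and it is homogeneous of degree
$$
\kappa=2-\frac{\sigma\varepsilon^2}{\pi t}\in(1,2).
$$
The bounds for $\lambda_j$ follow from Proposition 4.1 and homogeneity. Each $u_i$ is close to $Q$ on the unit circle, so it is not identically zero and is not $C^{1,\beta}$ at the origin for $\beta>\kappa-1$.

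To prove openness, consider the map
$$
(a,e_2,\varepsilon,\sigma,g)\longmapsto(gA_ig^{\mathsf T})_{i=1}^3\in\mathbb R^9
$$
at $(a^0,0,\varepsilon_0,0,I)$. By Proposition 5.2, the range of its derivative contains the six-dimensional space of triples in which each matrix has equal diagonal entries. The quotient by this space has the coordinates $(c_i-a_i)_{i=1}^3$.

A stretch of $y$, a shear, and a variation of $\sigma$ produce in this quotient the vectors
$$
2(1,1,1),\qquad2b,\qquad(-1,0,1).
$$
They are independent for $b=b^0$, hence also for small $\varepsilon_0$. The map is therefore a submersion at this point, and remains one for small $\sigma>0$. The image of a small neighborhood of such a point with $\sigma>0$ is the required open set. □

## 6 The regularized problem

Let $u$ be a solution from Theorem 2.2, and fix $\bar\lambda_1,\bar\lambda_2\in L^\infty(B_1)$. The three-membrane version of the regularization in [7, 12] defines $u_\gamma$ as the minimizer of
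$$
\frac12\sum_{i=1}^3\int_{B_1}A_i\nabla v_i\cdot\nabla v_i+\frac1{2\gamma}\sum_{j=1}^2\big\|\max\big(0,\bar\lambda_j-\gamma(v_j-v_{j+1})\big)\big\|_{L^2(B_1)}^2
$$
over $v\in u+H_0^1(B_1)^3$. For two isotropic membranes with bounded loads and bounded $\bar\lambda$, the maximum principle gives a uniform error of order $\gamma^{-1}$. This rate fails in our examples.

**Proposition 6.1** *There is $c>0$ such that, for all large $\gamma$,*
$$
E_\gamma:=\max_i\|u_{i\gamma}-u_i\|_{L^\infty(B_1)}\ge c\,\gamma^{-\kappa/2}.
$$

*Proof* We have $-L_1u_{1\gamma}=\lambda_{1\gamma}$, where
$$
\lambda_{1\gamma}=\max\big(0,\bar\lambda_1-\gamma(u_{1\gamma}-u_{2\gamma})\big)\le\|\bar\lambda_1\|_{L^\infty}+2\gamma E_\gamma.
$$
Take $0\le\varphi\in C_c^\infty(B_1)$ with $\varphi=1$ on $B_{1/2}$, and put $\varphi_r=\varphi(\cdot/r)$ for $r\le1$. By Theorem 2.2,
$$
cr^\kappa\le\int\lambda_1\varphi_r=\int\lambda_{1\gamma}\varphi_r-\int(u_1-u_{1\gamma})L_1\varphi_r\le Cr^2(1+\gamma E_\gamma)+CE_\gamma.
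$$
Choose $r=\gamma^{-1/2}$. Since $\kappa<2$, the term $Cr^2$ is absorbed by the left side for large $\gamma$. □
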